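# Extremal Correlations for the Largest Eigenvalue in Large Wishart Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian Wishart model, the probability that no eigenvalue exceeds a threshold $t$ depends on the correlation matrix. We ask which correlation matrix makes it largest. We treat real, complex and quaternion $p\times n$ data ($\beta=1,2,4$), with $p/n$ bounded away from zero and infinity and $n$ sufficiently large. There is a single critical threshold, at relative distance of order $(\log n/n)^{1/3}$ below the uncorrelated spectral edge. Above it, every correlation strictly lowers the probability. Below it the identity is not optimal, and as long as $t\ge(1+\eta)(n+p)$ with fixed $\eta>0$, every optimal matrix has one large eigenvalue and $p-1$ equal ones. The largest amount by which correlations can raise the probability at any threshold is $(n^2\log n)^{-\beta n/6}e^{O(n)}$.

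---

Measurements on a complex system often come as $p$ time series of length $n$, each normalized to unit variance. The correlated Wishart model [1,2] describes them by a $p\times n$ matrix $W$ with independent centered Gaussian columns and correlation matrix $C$. The entries lie in $\mathbb K=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. The spectral statistics of $WW^\dagger$ depend only on the eigenvalues $\Lambda_k$ of $C$. If singular $C$ are admitted, these range, by the Schur–Horn theorem, over the simplex
$$S=\{\Lambda\in[0,\infty)^p:\ \Lambda_1+\dots+\Lambda_p=p\}.$$
The uncorrelated model is $\mathbf 1=(1,\dots,1)$.

The largest eigenvalue $x_{\max}$ of $WW^\dagger$ is described by the gap probability
$$E(t,\Lambda)=\mathbb P(x_{\max}\le t),\qquad E_0(t)=E(t,\mathbf 1). \tag{1}$$
This is the probability that a linear system with couplings $WW^\dagger$ and damping $t$ is stable, as in May's problem [3]. It is also the probability that Roy's largest root test detects nothing.

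Wirtz, Kieburg and Guhr [1] expanded $E(t,\Lambda)$ around the uncorrelated model with the same mean eigenvalue. Their first order term rescales $t$ by the mean deviation of the $\Lambda_k$, and so it vanishes on $S$. What is the sign of the remainder? Two simple observations point in opposite directions. The mean of $x_{\max}$ is convex and symmetric in $\Lambda$, so correlations increase it. Yet for every nonsingular $\Lambda\ne\mathbf 1$ in $S$, the ratio $E(t,\Lambda)/E_0(t)$ tends to $\det\Lambda^{-\beta n/2}>1$ as $t\to0$. We therefore ask for the maximizers of $E(t,\cdot)$ on $S$. Put
$$\mu_+=(\sqrt n+\sqrt p)^2,\qquad h=\Big(\frac{\log n}{n}\Big)^{1/3},\qquad \Lambda(\rho)=\big(1+(p-1)\rho,\,1-\rho,\dots,1-\rho\big). \tag{2}$$
The last vector is the spectrum of the correlation matrix whose off-diagonal entries all equal $\rho$.

**Theorem.** *Fix $\Gamma\ge1$ and $\eta>0$. There are positive constants $c,K,n_0$, depending only on $\Gamma$ and $\eta$, with the following property. For $\beta=1,2,4$, $n\ge n_0$ and $\Gamma^{-1}\le p/n\le\Gamma$, there is a threshold $t_*$ with*
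$$ch\le 1-t_*/\mu_+\le Kh \tag{3}$$
*such that:*

*(i) If $t>t_*$, then $E(t,\Lambda)<E_0(t)$ for every $\Lambda\in S$ other than $\mathbf 1$. If $0<t<t_*$, then $E(t,\Lambda)>E_0(t)$ for some $\Lambda\in S$.*

*(ii) If $(1+\eta)(n+p)\le t<t_*$, then every maximizer is, up to ordering, of the form $\Lambda(\rho)$ with $c(1-t/\mu_+)\le\rho\le K(1-t/\mu_+)$.*

*(iii) Both $E_0(t_*)$ and $\sup_{t>0,\,\Lambda\in S}\big(E(t,\Lambda)-E_0(t)\big)$ lie between the two numbers*
$$e^{\pm Kn}\,(n^2\log n)^{-\beta n/6}. \tag{4}$$

The inequality in (i) has no error term. It covers the whole Tracy–Widom window and arbitrarily weak correlations.

The proof has three parts. First, we derive an exact inequality obeyed by any maximizer other than $\mathbf 1$. Second, we settle the far upper tail. Both parts hold at finite $n$ and $p$. Third, we take $n$ large, deduce the form of the maximizers and locate the transition.

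Write $\theta=\beta/2$. For $\beta=4$, traces are real parts and each Kramers pair counts once. Let $g_1,\dots,g_p\in\mathbb K^n$ be independent with density proportional to $e^{-\theta|g|^2}$. Let $G$ have rows $g_k^\dagger$, and put $r_k=|g_k|^2$. We take $W=\Lambda^{1/2}G$ and, as in Ref. [1], work with the $n\times n$ matrix
$$Q=W^\dagger W=\sum_k\Lambda_kg_kg_k^\dagger. \tag{5}$$
Its largest eigenvalue is almost surely simple, with unit eigenvector $v$.

We denote by $\langle\cdot\rangle$ the average conditioned on $Q\le t$, which is a symmetric convex condition on $G$. Restricting this Gaussian measure to a convex set preserves its concentration [4]: a 1-Lipschitz function has variance at most $1/\beta$, and it deviates from its mean by more than $s$ with probability at most $2e^{-\theta s^2}$.

Differentiating the Gaussian density of the $k$th row gives, for $\Lambda_k>0$,
$$\Lambda_k\,\partial_{\Lambda_k}\log E=-\theta\delta_k,\qquad \delta_k=n-\langle r_k\rangle. \tag{6}$$
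Since $E$ decreases in $\Lambda_k$ and $Q\le t$ forces $\Lambda_kr_k\le t$, we have $\max(0,n-t/\Lambda_k)\le\delta_k\le n$. Let $\Lambda'$ arise from $\Lambda$ by lowering $\Lambda_k$ to $z$, with no trace constraint. Integration of Eq. (6) yields
$$E(t,\Lambda)\ge (z/\Lambda_k)^{\theta n}E(t,\Lambda'), \tag{7}$$
$$E(t,\Lambda)\le \Big(\frac{et}{n\Lambda_k}\Big)^{\theta n}E(t,\Lambda')\qquad\text{if }0\le z\le t/n. \tag{8}$$

We also need averages at the wall $x_{\max}=t$. Given the direction $\omega=G/(\operatorname{tr}GG^\dagger)^{1/2}$, the variable $x_{\max}$ has a gamma density $f_\omega$ of shape $N=\theta np$. Define
$$[\mathcal O]=\mathbb E\,f_\omega(t)\,\mathcal O(\hat G),\qquad \hat G=G\sqrt{t/x_{\max}}. \tag{9}$$
This is a version of $\mathbb E\,\mathcal O\,\delta(x_{\max}-t)$. It is continuous in $t$ if $\mathcal O$ is homogeneous and bounded on the unit sphere. As $f_\omega(x)/x^{N-1}$ decreases, we have for $\mathcal O\ge0$ and $N>1$
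$$[\mathcal O]\le\frac{eN}{t}\,E(t,\Lambda)\,\big\langle\mathcal O(\hat G)\,1_{\{x_{\max}\ge t(1-1/N)\}}\big\rangle. \tag{10}$$
Differentiating the gamma distribution function under the average over $\omega$ gives
$$D_k:=-\partial_{\Lambda_k}E=\big[\,|g_k^\dagger v|^2\,\big],\qquad \sum_k\Lambda_kD_k=t\,[1]=t\,\partial_tE>0. \tag{11}$$
This includes one-sided derivatives at $\Lambda_k=0$. There $g_k$ is independent of $Q$, so $D_k=[1]$.

We now derive the exact inequality. Let $p\ge3$ and $t>p$, and let $\Lambda\ne\mathbf 1$ be a maximizer, ordered as $\Lambda_1\ge\dots\ge\Lambda_p$. Maximality gives $D_j\le D_k$ for all $k$ whenever $\Lambda_j>0$. By Eq. (11), the common value of these $D_j$ is $t[1]/p>[1]$. Hence no $\Lambda_k$ vanishes, all $D_k$ coincide, and
$$\delta_k=m\Lambda_k,\qquad m=\frac{D_p}{\theta E}=\frac{t\,\partial_t\log E}{\theta p}>0. \tag{12}$$

To compare two rows, put $w_k=\sqrt{\Lambda_k}\,g_k$ and let $q$ be one of the $\beta$ basis units of $\mathbb K$. The rotation generated by $\dot w_j=w_pq$, $\dot w_p=-w_j\bar q$ preserves $Q$ and the flat measure. Integrating by parts along it, with test function $\operatorname{Re}(w_j^\dagger w_pq)$, gives
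$$\langle|w_j|^2-|w_p|^2\rangle=\beta(\Lambda_p^{-1}-\Lambda_j^{-1})\big\langle(\operatorname{Re}w_j^\dagger w_pq)^2\big\rangle.$$
Averaging over $q$, we obtain
$$\Lambda_j\langle r_j\rangle-\Lambda_p\langle r_p\rangle=(\Lambda_j-\Lambda_p)\langle|g_j^\dagger g_p|^2\rangle. \tag{13}$$

Introduce the loss of covariance of the last row,
$$\Delta=1_n-\langle g_pg_p^\dagger\,|\,g_1,\dots,g_{p-1}\rangle.$$
The variance bound, applied to the symmetric convex section in $g_p$, shows that $\Delta\ge0$. If $\Lambda_j>\Lambda_p$, Eqs. (12) and (13) give $\langle|g_j^\dagger g_p|^2\rangle=n-m(\Lambda_j+\Lambda_p)$. Therefore
$$\langle g_j^\dagger\Delta g_j\rangle=\delta_p\qquad\text{whenever }\Lambda_j>\Lambda_p. \tag{14}$$
The difference $\Lambda_j-\Lambda_p$ has cancelled. This is what allows us to treat arbitrarily weak correlations.

Let $\mathbb P_\partial$ be the probability measure with averages $\mathbb E_\partial\mathcal O=[\,|g_p^\dagger v|^2\mathcal O\,]/D_p$, and put $B=Q-\Lambda_pg_pg_p^\dagger$. Let $T$ be either $B$ or the indicator of a scale invariant event $\mathcal C$ determined by $g_1,\dots,g_{p-1}$. Gaussian integration by parts along the vector field $Tg_p$ gives
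$$\theta E\,\langle\operatorname{tr}\Delta T\rangle=\Lambda_p\big[\operatorname{Re}v^\dagger Tg_pg_p^\dagger v\big]. \tag{15}$$
Here one first uses a smooth function of $x_{\max}$ and then lets it tend to the step at $t$, which is permitted by the continuity of Eq. (9). Since $v^\dagger B=tv^\dagger-\Lambda_pv^\dagger g_pg_p^\dagger$, the two choices of $T$ yield
$$\langle\operatorname{tr}\Delta B\rangle=\delta_p\,(t-\Lambda_p\mathbb E_\partial r_p),\qquad \langle1_{\mathcal C}\operatorname{tr}\Delta\rangle=\delta_p\,\mathbb P_\partial(\mathcal C). \tag{16}$$

Two monotonicity properties connect Eqs. (14) and (16). Let $J$ be either $\{1,\dots,p-1\}$ or $\{2,\dots,p-1\}$. Let $W_J$ consist of the rows in $J$, and let $B_J=W_J^\dagger W_J$ have eigenvalues $b_1\ge\dots\ge b_n$ and eigenvectors $e_l$. For $b_l>0$ put $u_l=W_Je_l/\sqrt{b_l}$.

Given $B_J$, the frame $(u_l)$ has density proportional to $\exp(-\theta\sum_lb_l\,u_l^\dagger\Lambda_J^{-1}u_l)$ with respect to the invariant measure. Conditioning on $Q\le t$ does not change this law. Its normalization is the Itzykson–Zuber integral $\Phi(b)$, which is symmetric and convex in $b$. The partial derivatives of such a function are ordered like its arguments. Hence
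$$\pi_l:=\mathbb E\big(u_l^\dagger\Lambda_J^{-1}u_l\,\big|\,B_J\big)=-\theta^{-1}\partial_{b_l}\log\Phi\quad\text{satisfies}\quad\pi_1\le\pi_2\le\cdots. \tag{17}$$
For real data this ordering goes back to Sheena and Takemura [5].

The second property concerns $\Delta$. Given the rows in $J$, with $B_J<t$, the conditioned density of $g_p$ is proportional to $e^{-\theta|g|^2}F(B_J+\Lambda_pgg^\dagger)$. Here $F(X)=1_{\{X<t\}}$ if $1\in J$, and $F(X)=\mathbb P(X+\Lambda_1g_1g_1^\dagger<t)$ otherwise. This weight depends on $g$ only through $\tau_l=\Lambda_p|e_l^\dagger g|^2$. The conditional mean of $\Delta$ is thus diagonal in the basis $e_l$, with entries $\Delta_l$ that depend only on $b$. We claim that
$$\Delta_1\ge\Delta_2\ge\dots\ge\Delta_n. \tag{18}$$
It suffices to show that $F$ does not increase when mass is moved from $\tau_i$ to $\tau_l$, where $b_l\ge b_i$. Exchanging the two coordinates of $g$ then gives $\mathbb E(\tau_l-\tau_i)F\le0$, which is the claim.

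The condition $X<t$ reads $\sum_j\tau_j/(t-b_j)<1$, and this sum does not decrease under the move. That settles the case $1\in J$.

In the other case we may assume that the eigenvalues $x_k$ of $X$ are below $t$. Then $F=\mathbb P\big(\sum_k|g_{1k}|^2/(t-x_k)<1/\Lambda_1\big)$. The density $\phi$ of this sum has Laplace transform $\hat\phi(\zeta)=\prod_k\big(1+\zeta/(\theta(t-x_k))\big)^{-\theta}$. We differentiate $\hat\phi(\zeta)/\zeta$ in $x_k$ and invert, a device used for quadratic forms in Ref. [6]. The result is
$$-\partial_{x_k}F=\psi(x_k),\qquad\psi(x)=\frac{\theta}{t-x}\int_0^{1/\Lambda_1}\phi(\Lambda_1^{-1}-s)\,e^{-\theta s(t-x)}\,ds. \tag{19}$$
For fixed $\phi$, the function $\psi$ is increasing and convex on $x<t$.

By continuity we may take the $b_j$ distinct and the $\tau_j$ positive. The $x_k$ are then the roots of $\sum_j\tau_j/(x-b_j)=1$. Under the move $\dot\tau_l=-\dot\tau_i=1$, implicit differentiation shows that $\dot x_k$ has the sign of $(x_k-b_l)(x_k-b_i)$. Differentiating $\operatorname{tr}X$ and $\operatorname{tr}X^2$ gives $\sum_k\dot x_k=0$ and $\sum_kx_k\dot x_k=b_l-b_i$. Let $\psi_0$ be the affine function that agrees with $\psi$ at $b_i$ and $b_l$. Its slope is nonnegative, and $(\psi-\psi_0)(x_k)\,\dot x_k\ge0$ by convexity. Thus
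$$-\dot F=\sum_k\psi(x_k)\dot x_k\ge\sum_k\psi_0(x_k)\dot x_k\ge0,$$
which proves Eq. (18).

Now put
$$A=\sum_{j\in J}(\Lambda_j-\Lambda_p)g_jg_j^\dagger,\qquad a=\sum_{j\in J}(\Lambda_j-\Lambda_p),\qquad s_J=\sum_{j\in J}\Lambda_j.$$
Given $B_J$, the mean of $e_l^\dagger Ae_l$ is $b_l(1-\Lambda_p\pi_l)$, read as zero if $b_l=0$. By Eqs. (17) and (18), both $1-\Lambda_p\pi_l$ and $\Delta_l$ decrease with $l$. Equation (14) and Chebyshev's sum inequality with weights $b_l$ give
$$a\,\delta_p=\langle\operatorname{tr}\Delta A\rangle\ge\Big\langle\operatorname{tr}(\Delta B_J)\,\frac{\operatorname{tr}A}{\operatorname{tr}B_J}\Big\rangle. \tag{20}$$

Suppose $a>0$. Fix $0<\epsilon<1$ and put $\kappa=(1+\epsilon)/(1-\epsilon)$. The scale invariant event $\mathcal C=\{\operatorname{tr}A/\operatorname{tr}B_J<a/(\kappa s_J)\}$ is contained in
$$\mathcal B_\epsilon=\big\{|r_k-n|>\epsilon n\ \text{ for some }k\in J\cup\{p\}\big\}.$$
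Since $0\le\operatorname{tr}\Delta B_J\le t\operatorname{tr}\Delta$, Eq. (20) implies
$$\kappa s_J\delta_p\ge\langle\operatorname{tr}\Delta B_J\rangle-t\langle1_{\mathcal C}\operatorname{tr}\Delta\rangle.$$
If $1\notin J$, Eq. (14) gives $\langle\operatorname{tr}\Delta B\rangle=\langle\operatorname{tr}\Delta B_J\rangle+\Lambda_1\delta_p$. In both cases we may therefore replace $s_J$ by $p$ and $B_J$ by $B$. With Eq. (16) and $\Lambda_p\le1$ we reach the exact inequality: *if $\Lambda_j>\Lambda_p$ for some $j\in J$, then*
$$t\le\kappa p+\mathbb E_\partial r_p+t\,\mathbb P_\partial(\mathcal B_\epsilon). \tag{21}$$
When $t$ is well above $n+p$, unequal eigenvalues are thus possible only if the wall substantially changes the length of some row.

The second part of the proof is the following statement. *There is an absolute constant $\alpha_0>0$ such that, for all $n,p$ and all $\Lambda\ne\mathbf 1$ in $S$,*
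$$E(t,\Lambda)<E_0(t)\qquad\text{whenever }E_0(t)\ge1-\alpha_0. \tag{22}$$
Let $\sigma$ be the largest singular value of $G$ and $u$ its left singular vector, which is uniform and independent of $\sigma$. Testing $Q$ on the right singular vector gives $x_{\max}\ge\sigma^2(1+Y)$, where $Y=u^\dagger\Lambda u-1$ is centered and not constant.

Let $\mathcal N$ be the standard normal distribution function and write $E_0(t)=\mathcal N(z)$ with $z\ge6$. By Ehrhard's inequality [7], $s\mapsto\mathcal N^{-1}(\mathbb P(\sigma\le s))$ is concave. Write its slope at $\sqrt t$ as $d/\sqrt t$. Gaussian isoperimetry [4] gives $d\ge\sqrt{\beta t}$, and $\sigma\ge\operatorname{Re}G_{11}$ gives $\sqrt{\beta t}\ge z$. The tangent line at $\sqrt t$ yields
$$1-E(t,\Lambda)\ge\mathbb E\chi(Y),\qquad\chi(y)=1-\mathcal N(\zeta(y)),\qquad\zeta(y)=z-d+\frac d{\sqrt{1+y}}.$$
For $-1<y\le z/d\le1$ we have $\zeta(y)\ge z/2$, and hence
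$$(\log\chi')'=\frac{\zeta d\,(1+y)^{-1/2}-3}{2(1+y)}\ge\nu:=\frac{zd}{16}.$$
Integrate twice from zero and use that $\chi$ increases. With $M=z^2/16$, this gives
$$\chi(y)-\chi(0)\ge\frac{\chi'(0)}{\nu}\big(e^{\min(\nu y,M)}-1\big)\qquad(y>-1).$$
As $\chi(0)=1-E_0(t)$, it remains to show $\mathbb Ee^{\min(Z,M)}>1$ for $Z=\nu Y$ and large $M$.

The product of $Y$ and an independent $\chi^2_{\beta p}$ variable is a centered Gaussian quadratic form, whose kurtosis is at most 15. The same bound therefore holds for $Y$. With $s^2=\mathbb EZ^2$ we get $\mathbb EZ^4\le15s^4$, and Hölder's inequality gives $\mathbb EZ_+\ge s/8$. If $s\le M/44$, the bound $e^{\min(x,M)}\ge1+x+x_+^2/2-x^4/M^2$ yields
$$\mathbb Ee^{\min(Z,M)}\ge1+s^2/128-15s^4/M^2>1.$$
If $s>M/44$, the Paley–Zygmund inequality gives $\mathbb P(Z\ge s/16)\ge1/256$. The expectation is then at least $e^{M/704}/256$, which exceeds one for $M\ge4000$. This proves Eq. (22).

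Before taking $n$ large, we compare with what is known. Tracy–Widom limits hold for general covariance at a regular edge [8], with error bounds that are inverse powers of $n$ [9]. Such bounds cannot determine the sign of $E-E_0$ for weak correlations. Indeed, against a subcritical spike the asymptotic power of Tracy–Widom tests equals their size [10]. Explicit large deviation rates are known for the lower tail without correlations and for the upper tail with correlations [11].

Among exact comparisons, monotonicity in each $\Lambda_k$ is classical [12]. The theorem of Cordero-Erausquin, Fradelizi and Maurey [13] states that the Gaussian measure of a symmetric convex set is log-concave in the logarithms of coordinate dilations. It makes $\mathbf 1$ optimal at fixed *determinant*, for every $t$. At fixed trace, the closest results known to us concern $n=1$, where $x_{\max}$ is a weighted sum of gamma variables [6,14]. The strategy of examining the optimality conditions at an extremal weight vector comes from Székely and Bakirov [6].

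We use two of the published results. By Ref. [13], $\log E(t,\Lambda)$ is concave in $\log t$. Moreover, put
$$\xi=\log(\mu_+/t),\qquad L(\xi)=-\log E_0(t),$$
so that $L$ is nonnegative, increasing and convex. For $\beta=1,2,4$ and $\Gamma^{-1}\le p/n\le\Gamma$ there are $c,K,\xi_0>0$, depending only on $\Gamma$, such that
$$cn^2\xi^3-K\le L(\xi)\le Kn^2\xi^3+K\qquad(0\le\xi\le\xi_0). \tag{23}$$
The left inequality is due to Ledoux and Rider [15], the right one to Basu, Ganguly, Hegde and Krishnapur [16].

From now on $n$ is large, and the constants $c,K$ may change from line to line. We decrease $\eta$, if necessary, so that $\mu_+\ge(1+2\eta)(n+p)$. Let $t\ge(1+\eta)(n+p)$ and let $\Lambda\ne\mathbf 1$ be an ordered maximizer. We first bound the multiplier in Eq. (12):
$$\frac{c}{n\log n}\le m\le K\sqrt{n\log n}. \tag{24}$$

For the lower bound, define $t_0$ by $E_0(t_0)=1-\alpha_0$. The standard bound on the norm of a Gaussian matrix gives $t_0\le Kn$. By Eq. (22) we have $t<t_0$ and $E(t,\Lambda)\le E(t_0,\Lambda)\le1-\alpha_0$. Markov's inequality for $\operatorname{tr}Q$ gives $E(2np/\alpha_0,\Lambda)\ge1-\alpha_0/2$. Concavity in $\log t$ now yields $\theta mp\ge c/\log n$.

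For the upper bound, comparison with $(p,0,\dots,0)$ shows that
$$E(t,\Lambda)\ge\mathbb P(r_1\le1)\ge n^{-2\theta n}. \tag{25}$$
For every $s>0$, Jensen's inequality and $\sum_k\delta_k=mp$ give
$$E(t,\Lambda)\,e^{\theta smp}\le\mathbb E\,e^{\theta s(np-\sum_kr_k)}\le e^{\theta nps^2/2}.$$
The choice $s=m/n$ completes the proof of Eq. (24).

Next we compare $\Lambda$ with $(\Lambda_1+\Lambda_2,0,\Lambda_3,\dots,\Lambda_p)$. By Eqs. (7) and (8), this replacement multiplies $E$ by at least $(n\Lambda_2/(2et))^{\theta n}$. Maximality forces $\Lambda_2\le2et/n\le K$. Hence $\delta_k=m\Lambda_k=o(n)$ for all $k\ge2$.

Choose $\epsilon$ so that $\kappa=1+\eta/2$, and suppose that $\delta_k\le\epsilon n/4$ for all $k\in J\cup\{p\}$. Concentration of $|g_k|$ gives $\langle1_{\mathcal B_{\epsilon/2}}\rangle\le e^{-cn}$ and $\langle r_p^4\rangle\le Kn^4$. In Eq. (10), passing from $G$ to $\hat G$ multiplies every $r_k$ by a factor between $1$ and $N/(N-1)$. Using $|g_p^\dagger v|^2\le r_p$, the Cauchy–Schwarz inequality and Eq. (24), we find
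$$\mathbb E_\partial\big((1+r_p)1_{\mathcal B_\epsilon}\big)\le\frac{KN}{tm}\big\langle(1+r_p)^21_{\mathcal B_{\epsilon/2}}\big\rangle\le e^{-cn}.$$
The right side of Eq. (21) is then at most $(1+\eta/2)(n+p)+o(1)$, which is less than $t$. Consequently $\Lambda_j=\Lambda_p$ for all $j\in J$.

The supposition holds for $J=\{2,\dots,p-1\}$, so $\Lambda_2=\dots=\Lambda_p$. It must fail for $J=\{1,\dots,p-1\}$, because $\Lambda\ne\mathbf 1$. Thus $m\Lambda_1=\delta_1>\epsilon n/4$. We have shown that every maximizer other than $\mathbf 1$, at any $t\ge(1+\eta)(n+p)$, satisfies
$$\Lambda=\Lambda(\rho)\ \text{ with }0<\rho<1,\qquad\Lambda_1\ge c\sqrt{n/\log n},\qquad t\le Kn. \tag{26}$$

It remains to optimize over one parameter. Write $1-\rho=e^{-y}$. For any $0<\rho<1$, lowering $\Lambda_1$ to $1-\rho$ in Eqs. (7) and (8) gives
$$-\theta n\log(e^y\Lambda_1)\le\log E(t,\Lambda(\rho))+L(\xi-y)\le-\theta n\log\frac{n\Lambda_1}{et}, \tag{27}$$
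where the right inequality requires $t\ge n$. Define the continuous function
$$R(\xi)=\max_{\Lambda\in S}\log\frac{E(t,\Lambda)}{E_0(t)}\ge0.$$
Since $n^2h^3=n\log n$, Eq. (23) provides a constant $K_1$ with $L(K_1h)-L(0)\ge3\theta n\log n$. Take $y=K_1h$ in Eq. (27). By convexity of $L$, for every $\xi\ge K_1h$,
$$R(\xi)\ge L(K_1h)-L(0)-\theta n\log(2p)\ge\theta n\log n. \tag{28}$$

Conversely, consider a maximizer as in Eq. (26). From $E(t,\Lambda)\ge E_0(t)$ and Eq. (27) we obtain
$$L(\xi)-L(\xi-y)\ge cn\log n. \tag{29}$$
With Eq. (23), this forces $\xi\ge ch$. If $\xi\le2K_1h$, convexity gives $L'(\xi)\le L(4K_1h)/(2K_1h)\le Kn^2h^2$, so Eq. (29) implies $y\ge ch$. If $\xi>2K_1h$, Eqs. (25) and (27) give $L(\xi-y)\le2\theta n\log n$, so $y\ge\xi-K_1h\ge\xi/2$. Since $t\ge\mu_+/2$, we have $\xi\le\log2$, and in either case $\rho\ge c\xi$.

On the other hand, the choice $y=\xi$ in Eq. (27) shows that
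$$\max_{\Lambda\in S}E(t,\Lambda)\ge\Big(\frac{c}{n\xi}\Big)^{\theta n}\qquad(1/n\le\xi\le\log2). \tag{30}$$
Comparison with the right side of Eq. (27) gives $\Lambda_1\le Kn\xi$. Altogether, a maximizer as in Eq. (26) satisfies
$$\xi\ge ch,\qquad c\xi\le\rho\le K\xi. \tag{31}$$

Let $\xi_*$ be the infimum of the $\xi$ at which a maximizer other than $\mathbf 1$ exists, and put $t_*=\mu_+e^{-\xi_*}$. Equations (28) and (31) give $ch\le\xi_*\le K_1h$. This proves Eq. (3) and the first half of (i).

We must exclude that $\mathbf 1$ becomes optimal again at a smaller threshold. Suppose $\Lambda\ne\mathbf 1$ is a maximizer at some $\xi\le K_1h$. Then $m=\delta_1/\Lambda_1\le K/h$, while $L'(\xi)\ge(L(\xi)-L(0))/\xi\ge c\,n\log n/h$. With $\Lambda$ held fixed,
$$\partial_\xi\log\frac{E(t,\Lambda)}{E_0(t)}=L'(\xi)-\theta mp\ge\frac nh\,(c\log n-K)>0.$$
Hence $R$ takes strictly larger values immediately to the right of every such $\xi$. Given $\xi'\in(\xi_*,K_1h]$, choose such a point $\xi<\xi'$. The maximum of $R$ on $[\xi,\xi']$ is positive, and by the same argument it can be attained only at $\xi'$. So $R(\xi')>0$. Together with Eq. (28) this completes (i), and (ii) follows from Eqs. (26) and (31).

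For (iii), continuity gives $R(\xi_*)=0$, so Eq. (30) yields $E_0(t_*)\ge(c/(nh))^{\theta n}$. Just below $t_*$, a maximizer has $\Lambda_1\ge cnh$, and Eq. (27) gives $E_0(t)\le(K/(nh))^{\theta n}$. Let $t\uparrow t_*$. Since $(nh)^{\theta n}=(n^2\log n)^{\beta n/6}$, this is the assertion for $E_0(t_*)$.

The difference $E(t,\Lambda)-E_0(t)$ can be positive only for $t<t_*$, where it is at most $E(t_*,\Lambda)\le E_0(t_*)$. At $\xi=K_1h$, Eqs. (28) and (30) show that it reaches at least $\frac12(c/(nh))^{\theta n}$. The theorem is proved. ∎

The smallest eigenvalue $x_{\min}$ of $WW^\dagger$ has no such transition. Let $n\ge p$ and follow the path $\Lambda^{(s)}=\mathbf 1+s(\Lambda-\mathbf 1)$, $0<s<1$, with $G$ fixed. First order perturbation theory gives $s\,\partial_s\log x_{\min}=1-u_p^\dagger(\Lambda^{(s)})^{-1}u_p$. Equation (17) holds equally when $J$ consists of all $p$ rows. Given the spectrum, this derivative therefore has mean at most $1-p^{-1}\sum_k1/\Lambda_k^{(s)}\le0$. The average of every smooth increasing function of $x_{\min}$ with compactly supported derivative is thus nonincreasing along the path. Hence $\mathbf 1$ maximizes $\mathbb P(x_{\min}>t)$ on $S$ for every $t$.

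For the largest eigenvalue, large matrices are essential. Take $\beta=1$, $n=1$ and $\Lambda=(1+\rho,1-\rho)$. Then $1-E$ is the angular average of $\exp\big(-t/(2+2\rho\cos\varphi)\big)$. Expanding in $\rho$ shows that weak correlations raise $E$ for every $t<4$, that is, up to $E_0=1-e^{-2}$. In particular, the constant $\alpha_0$ in Eq. (22), which we did not optimize, cannot exceed $e^{-2}$.

To conclude, in large Wishart ensembles with comparable dimensions, every correlation strictly raises every quantile of the largest eigenvalue above a probability level of size (4), and this size is sharp up to the factor $e^{O(n)}$. For Gaussian data with known unit variances, Roy's test at any fixed level is therefore strictly unbiased against all correlation matrices once $n$ is large. At $t_*$ the optimum jumps from the identity to a matrix with one eigenvalue of order $(n^2\log n)^{1/3}$. We have not determined the leading constant in Eq. (3), nor the maximizers for $t<(1+\eta)(n+p)$.

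---

[1] T. Wirtz, M. Kieburg and T. Guhr, *Limiting statistics of the largest and smallest eigenvalues in the correlated Wishart model*, arXiv:1410.4719.

[2] R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, 1982).

[3] R. M. May, Nature **238**, 413 (1972); S. N. Majumdar and G. Schehr, J. Stat. Mech. P01012 (2014).

[4] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976); M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

[5] Y. Sheena and A. Takemura, J. Multivariate Anal. **41**, 117 (1992).

[6] G. J. Székely and N. K. Bakirov, Probab. Theory Relat. Fields **126**, 184 (2003).

[7] A. Ehrhard, Math. Scand. **53**, 281 (1983).

[8] N. El Karoui, Ann. Probab. **35**, 663 (2007); J. O. Lee and K. Schnelli, arXiv:1409.4979; A. Knowles and J. Yin, Probab. Theory Relat. Fields **169**, 257 (2017).

[9] H. Wang, arXiv:1912.05473; K. Schnelli and Y. Xu, arXiv:2108.02728.

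[10] A. Onatski, M. J. Moreira and M. Hallin, Ann. Statist. **41**, 1204 (2013).

[11] P. Vivo, S. N. Majumdar and O. Bohigas, J. Phys. A **40**, 4317 (2007); A. Maillard, arXiv:2008.09496.

[12] T. W. Anderson and S. Das Gupta, Ann. Math. Statist. **35**, 1059 (1964).

[13] D. Cordero-Erausquin, M. Fradelizi and B. Maurey, J. Funct. Anal. **214**, 410 (2004).

[14] M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman, Canad. J. Statist. **15**, 387 (1987); P. Diaconis and M. D. Perlman, IMS Lecture Notes Monogr. Ser. **16**, 147 (1990); F. Roosta-Khorasani and G. J. Székely, Metrika **78**, 997 (2015).

[15] M. Ledoux and B. Rider, *Small deviations for beta ensembles*, Electron. J. Probab. **15**, 1319 (2010).

[16] R. Basu, S. Ganguly, M. Hegde and M. Krishnapur, *Lower deviations in β-ensembles and law of iterated logarithm in last passage percolation*, Israel J. Math. **242**, 291 (2021).
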